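# Approximate Resolute Choice in Decision Trees with Shared Urns: A Dichotomy under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study resolute choice under maxmin expected utility when all ambiguity comes from repeated draws from a fixed family of urns, each described by a polytope of possible compositions. The decision tree is given explicitly and has $N$ nodes, utilities lie in $[0,1]$, and strategies are pure. We give an additive polynomial-time approximation scheme when the total dimension of the polytopes is one, and when it is two and no urn can consist of a single colour. Under the Exponential Time Hypothesis (ETH), no other family admits such a scheme. Two Ellsberg urns fall on the first side and three on the second. Every family admits a scheme running in time $N^{(\log\log N)^{1+o(1)}}$, which is nearly optimal under ETH from dimension three on. The main tool applies to $K$ arbitrary priors on any decision tree: an $\varepsilon$-optimal strategy can be found with $(2/\varepsilon)^{O(K)}N$ arithmetic operations.

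## 1 Introduction

An agent who plans a sequence of tests or treatments often meets the same ill-known quantity several times. One unknown success rate, for example, may govern many chance events in her plan. The standard image of such a source of ambiguity is the urn of Ellsberg [1961], in which one third of the balls are red and the others are black or yellow in unknown proportions. The criterion of Gilboa and Schmeidler [1989] values a plan by its lowest expected utility over the possible compositions. A *resolute* agent [McClennen, 1990] selects the best plan at the outset and follows it.

Two approaches to computing this plan have been developed. If the probabilities at different chance nodes vary separately, the tree can be rolled back (see [Epstein and Schneider, 2003; Kikuti *et al.*, 2011]). Drawing twice from the same urn already violates this assumption. Otherwise, one can propagate sets of non-dominated strategies [Huntley and Troffaes, 2012], but these sets may be exponentially large. Fargier, Jeantet and Spanjaard [2011] implemented the second approach and proved that even evaluating a strategy is NP-hard. Their reduction uses unboundedly many sources of ambiguity, and their experiments single out the number of random variables as a key parameter.

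This raises a basic question: *how much shared ambiguity can a resolute agent handle in polynomial time?* Exact optimization is NP-hard with a single urn (Example 1), so the question is one of approximation. We answer it, assuming ETH, for additive approximation and every fixed family of urns. The boundary lies at dimension two, for two reasons.

The first is statistical. A tree with $N$ nodes can tell apart only about $(\log N)^{r/2}$ compositions of a family of total dimension $r$, or somewhat more if an urn may consist of one colour. At $r=2$ there are thus about $\log N$ effectively distinct priors.

The second is algorithmic. For $K$ priors, the usual schemes of robust and multiobjective optimization have running times whose degree grows with $K$, such as $(N/\varepsilon)^{O(K)}$ [Papadimitriou and Yannakakis, 2000; Aissi *et al.*, 2007]. For the related problem of scheduling on $K$ machines, Jansen and Porkolab [2001] obtain $(K/\varepsilon)^{O(K)}N$. Neither bound is polynomial when $K=\log N$. We give a pruning rule whose errors do not accumulate, and obtain $(2/\varepsilon)^{O(K)}N$.

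Section 2 presents the model and states the results. Section 3 reduces the urns to a short list of priors. Section 4 gives the algorithms, and Section 5 the lower bounds.

## 2 Decision Trees with Shared Urns

A decision tree has $N$ nodes, which are decision nodes, chance nodes or leaves. Each leaf $\ell$ has a rational utility $u(\ell)\in[0,1]$. A *strategy* $s$ selects one branch at each decision node, without randomization. We write $\mathcal U_s$ for the set of leaves compatible with $s$.

A *prior* $P$ assigns a distribution to the branches of each chance node. Let $P(v)$ be the product of the chance probabilities on the path to node $v$. For a set $\mathcal P$ of priors, put

$$EU(P,s)=\sum_{\ell\in\mathcal U_s}P(\ell)u(\ell),\qquad \underline{EU}(s)=\min_{P\in\mathcal P}EU(P,s).$$

A strategy is *$\varepsilon$-optimal* if its value $\underline{EU}(s)$ is at least the optimum minus $\varepsilon$. Throughout, $0<\varepsilon\le 1/2$, logarithms are binary, and running times omit a factor polynomial in the bit length of the input.

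An *urn* is a rational polytope $M$, of positive dimension, of distributions over a finite set of colours. It *may be monochrome* if $M$ contains a point mass. Ellsberg's urn has dimension one and cannot be monochrome.

Fix urns $M_1,\dots,M_d$ of dimensions $r_1,\dots,r_d$, and let $r=\sum_j r_j$. Each chance node is either *precise*, with given probabilities, or a *draw*, with replacement, from one of the urns. Each $\theta\in\Theta=M_1\times\dots\times M_d$ defines a prior $P_\theta$, and $\mathcal P$ is the set of these priors. In the language of Fargier *et al.* [2011], draws from the same urn are tied by equality constraints. Constants in our bounds may depend on the urns.

**Example 1** *Given positive integers $a_1,\dots,a_n$, a precise node selects $i$ with probability proportional to $a_i$. The agent sees $i$ and bets on black or yellow, and a ball is drawn from Ellsberg's urn. A correct bet pays 1. Each bet alone has value 0. A strategy that bets on black with total probability $p$ has value $\frac23\min(p,1-p)$. The optimum is $1/3$ exactly when the $a_i$ can be split into two parts of equal sum, so computing it is NP-hard.*

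By the sparsification lemma [Impagliazzo *et al.*, 2001], ETH implies that 3-SAT with at most $n$ variables and at most $n$ clauses cannot be solved in time $2^{o(n)}$. We use ETH only in this form.

**Theorem 1** *Fix a family of urns of total dimension $r$.*

*(a) If $r=1$, or if $r=2$ and no urn may be monochrome, an $\varepsilon$-optimal strategy can be computed in time $(N/\varepsilon)^{O(\varepsilon^{-2}\log(2/\varepsilon))}$.*

*(b) In every other case, under ETH, no polynomial-time algorithm computes a $\frac1{10}$-optimal strategy. Unless the family is a single urn of dimension two, neither does an algorithm running in time $N^{o(\log\log N)}$.*

*(c) For every family and every fixed $\varepsilon$, an $\varepsilon$-optimal strategy can be computed in time $N^{(\log\log N)^{1+o(1)}}$.*

The second theorem makes no assumption on the origin of the priors.

**Theorem 2** *Given a decision tree and priors $P_1,\dots,P_K$, one can compute with $(2/\varepsilon)^{O(K)}N$ arithmetic operations a list of $(2/\varepsilon)^{O(K)}$ strategies with the following property. For every strategy $s$, some listed $s'$ satisfies*

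$$|EU(P_k,s)-EU(P_k,s')|<\varepsilon\quad\text{for all }k.$$

*In particular, the list contains an $\varepsilon$-optimal strategy. A strategy whose value is at least $1-\varepsilon$ times the optimum can also be found in time $(2/\varepsilon)^{O(K)}\,\mathrm{poly}(N)$.*

The same list serves for every criterion that is 1-Lipschitz in the sup norm of the expected utilities, such as the Hurwicz criterion or minimax regret. All our algorithms are deterministic.

## 3 Evaluating a Strategy

Define the *resolution* of the family by $\nu(h)=\prod_j\nu_j(h)$, where

$$\nu_j(h)=\begin{cases}h&\text{if }r_j=1\text{ and }M_j\text{ may be monochrome},\\ h\log h&\text{if }r_j=2\text{ and }M_j\text{ may be monochrome},\\ h^{r_j/2}&\text{otherwise.}\end{cases}$$

The families in Theorem 1(a) are exactly those with $\nu(h)=O(h)$. A single urn of dimension two that may be monochrome has $\nu(h)=h\log h$. All remaining families have $\nu(h)\ge h^{3/2}$.

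The next proposition shows that every strategy can be evaluated approximately on the same short list of priors. Counting distinguishable distributions is classical for samples of a given length [Clarke and Barron, 1990; Rissanen, 1996]. Here the sampling is adaptive, and only the size of the tree is bounded.

**Proposition 1** *Let $\Lambda=\lceil\log(N/\varepsilon)\rceil$. In time polynomial in $\Lambda/\varepsilon$, one can compute $\Theta'\subset\Theta$ of size $O(\varepsilon^{-r}\nu(\Lambda))$ with the following property. For each $\theta\in\Theta$ there is $\theta'\in\Theta'$ such that*

$$|EU(P_\theta,s)-EU(P_{\theta'},s)|\le\varepsilon$$

*for every tree with at most $N$ nodes and every strategy $s$.*

**Proof.** We can change the compositions one urn at a time, allowing an error $\varepsilon/d$ for each. It therefore suffices to treat one urn $M$, of dimension $r$ and with $q$ colours, all other nodes being precise.

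Fix $s$, and let $D$ be the expected number of draws under $\theta$. The leaf reached has entropy at most $\log N$. By the chain rule, $D\,H(\theta)\le\log N$. The Kullback–Leibler divergence between the leaf distributions under $\theta$ and $\theta'$ is $D$ times that of one draw. The latter is at most $\chi^2(\theta,\theta')=\sum_b(\theta_b-\theta'_b)^2/\theta'_b$. Pinsker's inequality gives

$$|EU(P_\theta,s)-EU(P_{\theta'},s)|^2\le\frac{\chi^2(\theta,\theta')\log N}{2H(\theta)}.\tag{1}$$

For a colour $a$ and $0\le i<\Lambda$, consider the *shell* of those $\theta\in M$ for which $a$ is a most likely colour and $2^{-i-1}\le1-\theta_a\le2^{-i}$. Every other colour has probability at most $\min(1/2,2^{-i})$, so

$$H(\theta)\ge 2^{-i-1}\max(1,i)\ge2^{-i-2}(i+1).$$

Put $g=\lceil 4q^2\varepsilon^{-1}\sqrt{\Lambda/(i+1)}\rceil$. Cut the shell by the hyperplanes $\theta_b=2^{-i}(t/g)^2$, for $b\ne a$ and $t=1,\dots,g-1$. Since $M$ has dimension $r$, this gives $O(g^r)$ nonempty closed cells.

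In a given cell, let $m_b$ be the maximum of $\theta_b$. Take as representative $\theta'$ the average of $q$ maximizers, one for each colour. Then $\theta'$ lies in the cell, $\theta'_b\ge m_b/q$, and $\theta'_a\ge1/q$. For $\theta$ in the cell and $b\ne a$,

$$|\theta_b-\theta'_b|=\bigl|\sqrt{\theta_b}-\sqrt{\theta'_b}\bigr|\bigl(\sqrt{\theta_b}+\sqrt{\theta'_b}\bigr)\le2\sqrt{m_b}\,2^{-i/2}/g.$$

Summing gives $|\theta_a-\theta'_a|\le2q\,2^{-i/2}/g$. Colours with $m_b=0$ can be ignored. Hence $\chi^2(\theta,\theta')\le8q^32^{-i}/g^2$, and the right side of (1) is at most $16q^3\Lambda/((i+1)g^2)\le\varepsilon^2$.

It remains to cover the compositions with $1-\theta_a\le2^{-\Lambda}$. One representative for each $a$ suffices. Indeed, draws from two such compositions can be coupled to differ with probability at most $2^{-\Lambda}$, and a path contains at most $N$ draws.

If $M$ cannot be monochrome, only $O(1)$ shells are nonempty, and we have used $O(\varepsilon^{-r}\Lambda^{r/2})$ representatives. Otherwise we have used $O\bigl(\varepsilon^{-r}\sum_{i=1}^{\Lambda}(\Lambda/i)^{r/2}\bigr)$. This sum is $O(\Lambda)$ for $r=1$, $O(\Lambda\log\Lambda)$ for $r=2$, and $O(\Lambda^{r/2})$ for $r\ge3$. The representatives are found by linear programming in fixed dimension. ■

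## 4 Selecting a Strategy

**Finitely Many Priors.** A dynamic program that keeps one partial solution per grid cell may lose one cell width at every step. We keep instead, in each cell, the maximizers of many linear functions. This leaves enough choice to push the error back towards zero. Fine cells are needed only in coordinates where the error is close to its limit, and a potential function shows that such coordinates are rare.

In one dimension, keeping both extreme values in each interval is the idea of Kellerer *et al.* [2003] for Subset Sum. Steering a vector by linear functions goes back to Blackwell [1956], and our potential is a barrier of the kind used by Batson *et al.* [2012].

**Proposition 2** *Consider an acyclic digraph with a source, a sink, and arc weights in $\mathbb Q_{\ge0}^K$. With $(2/\varepsilon)^{O(K)}$ arithmetic operations per arc, one can list $(2/\varepsilon)^{O(K)}$ source–sink paths such that every source–sink path of weight $z\in[0,1]^K$ satisfies $\|z-x\|_\infty<\varepsilon$ for the weight $x$ of some listed path.*

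**Proof.** A *query* is a triple $(m,j,w)$ of integer vectors of length $K$ such that

$$m_k\ge1,\qquad\sum_km_k\le27K/\varepsilon,\qquad0\le j_k\le600m_k^3,\qquad|w_k|\le m_k^2.$$

Put $\eta_k=1/(300m_k^3)$. The *box* of the query is the product of the intervals $I_k=[(j_k-1)\eta_k,(j_k+2)\eta_k]$.

There are at most $\binom{\lfloor27K/\varepsilon\rfloor}{K}\le(81/\varepsilon)^K$ choices of $m$. For each of them, the inequality of arithmetic and geometric means bounds the number of pairs $(j,w)$ by $\prod_k1803m_k^5\le(1803(27/\varepsilon)^5)^K$. There are thus $(2/\varepsilon)^{O(K)}$ queries.

*Algorithm.* Keep the empty path at the source, and process the other vertices in topological order. The candidates at a vertex are the paths kept at its predecessors, extended by one arc. For each query, among the candidates whose weight $x$ lies in its box, keep one that maximizes $w\cdot x$, if there is any. Return the paths kept at the sink. The bounds on time and list size follow from the number of queries.

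*Tracking a path.* Fix a reference path with weight in $[0,1]^K$. We follow it and construct, at each of its vertices, a kept path ending there. Let $z$ and $x$ be the current weights of the two paths, and put $e=z-x$. Define

$$\varphi(t)=\frac1{\varepsilon-t}+\frac1{\varepsilon+t}\qquad(|t|<\varepsilon).$$

To *anchor* a coordinate $k$ with $|e_k|<\varepsilon$ is to record its current values $\bar x_k,\bar z_k,\bar e_k$ and to set

$$\sigma_k=\varepsilon-|\bar e_k|,\qquad m_k=\lceil1/\sigma_k\rceil,\qquad j_k=\lfloor\bar x_k/\eta_k\rfloor,$$

with $w_k$ an integer nearest to $\varphi'(\bar e_k)$. Since $0\le\bar x_k<2$ and $|\varphi'(\bar e_k)|\le\sigma_k^{-2}$, the integers $j_k$ and $w_k$ lie in the permitted ranges.

Anchor all coordinates at the source. For each arc of the reference path, perform three operations.

1. Append the arc to both paths. This does not change $e$.
2. Anchor again every coordinate for which $x_k>\max I_k$ or $z_k\ge\bar z_k+\eta_k$.
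3. Replace the constructed path by the path kept for the current query $(m,j,w)$.

Weights are nonnegative, so after operation 2 the constructed path is a candidate in the box. Operation 3 is therefore possible provided that $\sum_km_k\le27K/\varepsilon$. We prove this by induction, assuming that all earlier operations were possible.

At the source and after each operation 3, we have $|x_k-\bar x_k|\le2\eta_k$ and $0\le z_k-\bar z_k<\eta_k$. Hence

$$|e_k-\bar e_k|\le3\eta_k\le\sigma_k/2.\tag{2}$$

Operations 1 and 2 preserve (2). In particular, $|e_k|<\varepsilon$ at all times.

Between $\bar e_k$ and $e_k$ we have $\varphi''\le32/\sigma_k^3$. Put $\psi_k=\varphi(\bar e_k)+w_k(e_k-\bar e_k)$. Taylor's formula and $\eta_k\le\sigma_k^3/300$ give

$$\varphi(e_k)\le\psi_k+\tfrac32\eta_k+144\,\eta_k^2/\sigma_k^3\le\psi_k+2\eta_k.\tag{3}$$

Consider $\Psi=\sum_k\psi_k$, whose initial value is $2K/\varepsilon$. Operation 1 leaves it unchanged. Operation 3 does not decrease $w\cdot x$, so it does not increase $\Psi$. By (3), anchoring coordinate $k$ again increases $\Psi$ by at most twice the old value of $\eta_k$.

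Each such anchoring also increases $\bar x_k+3\bar z_k$ by at least that old value. Indeed, either $\bar x_k$ increases by more than $\eta_k$ while $\bar z_k$ does not decrease, or $\bar z_k$ increases by at least $\eta_k$ while $\bar x_k$ decreases by at most $2\eta_k$. The quantity $\bar x_k+3\bar z_k$ starts at 0 and never exceeds 5. Therefore $\Psi\le2K/\varepsilon+10K$, and (3) yields

$$\sum_k\varphi(e_k)\le13K/\varepsilon.$$

Finally, (2) gives $\varepsilon-|e_k|\le2\sigma_k$, so $m_k\le2\varphi(e_k)+1$. Thus $\sum_km_k\le27K/\varepsilon$, which completes the induction. At the sink, $\|e\|_\infty<\varepsilon$. ■

**Proof of Theorem 2.** Convert the tree into a series-parallel digraph. A leaf $\ell$ becomes an arc of weight $(P_k(\ell)u(\ell))_{k\le K}$. The graphs of the children are composed in series at a chance node, and in parallel at a decision node. Source–sink paths correspond to the sets $\mathcal U_s$ and have weights $(EU(P_k,s))_k\in[0,1]^K$. Proposition 2 gives the list.

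For relative error, fix a trial value $v>0$. Cap every coordinate of every arc at $v$. Replace each arc by $2^K$ parallel copies, one for each set of coordinates to be reset to zero, and divide all weights by $2v$.

If the optimum is at least $v$, some path now has weight in $[1/2,1]^K$: follow an optimal path and stop collecting a coordinate once its sum reaches $1/2$. Proposition 2 then returns a strategy of value at least $(1-2\varepsilon)v$. A positive optimum lies between the least positive arc coordinate and 1. Try the powers of $1-\varepsilon$ covering this range, keep the best strategy found, and rescale $\varepsilon$. ■

**Urns of Low Resolution.** The two preceding results combine directly.

**Proof of Theorem 1(a).** Here $r\le2$ and $\nu(h)=O(h)$, so Proposition 1 gives $K=O(\varepsilon^{-2}\log(N/\varepsilon))$ priors. A strategy that is $\varepsilon$-optimal for these priors is $2\varepsilon$-optimal for $\Theta$. Apply Theorem 2 and rescale $\varepsilon$. ■

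For one Ellsberg urn and fixed $\varepsilon$, we have $K=O(\sqrt{\log N})$, and the algorithm takes $N^{1+o(1)}$ arithmetic operations.

**Arbitrary Urns.** When the resolution is larger, we guess the decisions that are reached with high probability, and round a linear program for the others. The point is that the former have a short description.

**Proof of Theorem 1(c).** Proposition 1 gives $K=(\log N)^{O(1)}$ priors $P_k$. Put $L=\lceil\varepsilon^{-2}\ln(2K)\rceil=O(\log\log N)$. Call a node $v$ *heavy* if $P_k(v)\ge1/L$ for some $k$, and *light* otherwise. Let $s^*$ be optimal for these priors. The heavy nodes compatible with $s^*$ form a subtree containing the root. Let $A$ be its set of leaves. We claim that

$$|A|\le L(\log L)^{O(1)}.\tag{4}$$

Fix $v\in A$ and an urn. On the path to $v$, let colour $b$ be drawn $n_b$ times from this urn, with $n=\sum_bn_b$, and let $a$ be a most frequent colour. If no other colour occurs, the point mass at $a$ gives these draws likelihood 1.

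Otherwise, their maximum likelihood over all distributions is $\prod_b(n_b/n)^{n_b}$, which is at least $1/L$. Since $n_b/n\le1/2$ for $b\ne a$, we get $n-n_a\le\log L$. Since $n_b/n\ge1/L$ whenever $n_b>0$, we also get $n\le L\log L$. Round $n_a$ up to a power of $1+1/\log L$ and normalize the counts. The resulting distribution attains the maximum likelihood up to a factor $(1+1/\log L)^{n-n_a}\le3$. Only $(\log L)^{O(1)}$ distributions arise in this way.

Doing this for all urns, we obtain a set $\Gamma$ of $(\log L)^{O(1)}$ vectors of compositions, not necessarily in $\Theta$, such that each $v\in A$ has $P_\gamma(v)\ge3^{-d}/L$ for some $\gamma\in\Gamma$. Under $s^*$, the nodes of $A$ are mutually exclusive, so $\sum_{v\in A}P_\gamma(v)\le1$ for each $\gamma$. This proves (4).

Enumerate all node sets $A$ satisfying (4). There are $N^{(\log\log N)^{1+o(1)}}$ of them. For each, solve the following linear program in sequence form [Koller *et al.*, 1994], with variables $y_v\ge0$:

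- $y_v=1$ at the root and on $A$;
- every child of a chance node $v$ has value $y_v$;
- the values of the children of a decision node $v$ sum to $y_v$;
- the objective is to maximize $\min_k\mu_k$, where $\mu_k=\sum_\ell y_\ell P_k(\ell)u(\ell)$.

For the correct $A$, the optimum is at least the value of $s^*$.

Let each decision node $v$ with $y_v>0$ select its child $c$ independently with probability $y_c/y_v$. The expected utility $Z_k$ of the resulting strategy under $P_k$ has mean $\mu_k$. For the correct $A$, the heavy decisions agree with $s^*$. The remaining decisions lie in disjoint subtrees with light roots, and their contributions to $Z_k$ are independent. The ranges of these contributions have lengths at most $1/L$ and total length at most 1. With $\lambda=4\varepsilon L$, Hoeffding's lemma gives

$$\mathbb E\sum_k\exp\bigl(\lambda(\mu_k-Z_k-\varepsilon)\bigr)\le K\exp(-2\varepsilon^2L)\le1/2.$$

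Each $\exp(-\lambda Z_k)$ is a product over the selected leaves. Its expectation, given any decisions already fixed, can therefore be computed to polynomially many bits by rolling back the tree. The method of conditional expectations [Raghavan, 1988] yields a strategy for which the sum is below 1. This strategy has $Z_k>\mu_k-\varepsilon$ for all $k$.

Return the strategy that is best for $P_1,\dots,P_K$ over all guesses. It is $2\varepsilon$-optimal for $\Theta$. ■

## 5 Lower Bounds

**Finitely Many Priors.** The exponential dependence on $K$ in Theorem 2 is necessary.

**Proposition 3** *Under ETH, a $\frac14$-optimal strategy for $K$ priors cannot be found in time $2^{o(K)}\mathrm{poly}(N)$.*

**Proof.** Given a 3-SAT formula, let a chance node select a variable, the agent assign it a truth value, and a second chance node select a clause. The utility is 1 if this truth value satisfies the clause, and 0 otherwise. There is one prior per clause $C$: it selects a variable of $C$ uniformly, and then selects $C$. Satisfying assignments have value at least $1/3$, and all others have value 0. ■

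**Shared Urns.** We first show that the resolution in Proposition 1 is attained.

**Proposition 4** *Fix $\delta>0$. For every large $h$, one can construct in time $2^{O(h)}$ a tree of draws whose leaves carry labels in $\{1,\dots,J\}$, where $J=\Omega(\nu(h))$, such that each label has probability at least $1-\delta$ under some $\theta\in\Theta$.*

We call this a *measuring tree*.

**Proof.** Measuring the urns one after another multiplies the sizes and the numbers of labels, and adds the error probabilities. It therefore suffices to treat one urn $M$, of dimension $r$ and with $q$ colours, with error $O(\delta)$. Norms below are Euclidean.

After $h$ draws, the frequency vector $f$ satisfies $\mathbb E\|f-\theta\|^2\le1/h$. Choose $\Omega(h^{r/2})$ grid points in $M$ at mutual distances greater than $2/\sqrt{\delta h}$, and label each leaf by the point nearest to $f$. By Markov's inequality, the error is at most $\delta$. This settles the case $\nu(h)=h^{r/2}$.

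Suppose now that $M$ contains the point mass $o$ at colour $a$. Let $t_0$ be the maximum of $1-\theta_a$ on $M$. The part $Q_0$ of $M$ where $1-\theta_a\ge t_0/2$ has dimension $r$. Fix an integer $R\ge2/\delta^2$, and put

$$t_i=R^{-i}t_0,\qquad Q_i=o+R^{-i}(Q_0-o)\subset M\qquad(\sqrt h\le i\le h).$$

First, draw until a colour other than $a$ appears, stopping after at most $\lceil2/(\delta t_h)\rceil$ draws. If $\theta\in Q_i$, the waiting time lies in $(\delta/t_i,\,2/(\delta t_i)]$ with probability at least $1-2\delta$, by a union bound and Markov's inequality. These intervals are disjoint. This stage thus identifies $i$, and it has $2^{O(h)}$ nodes.

Next, put $m=\lceil h/i\rceil$ and make $n=\lceil m/t_i\rceil$ further draws. Abort as soon as more than $2m/\delta$ of them differ from $a$. For $\theta\in Q_i$, this happens with probability at most $\delta$. This stage has at most $(n+1)(qn+1)^{2m/\delta+1}$ nodes, which is $2^{O(h)}$ because $\log n=O(i)$.

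The frequency vector of $n$ draws satisfies $\mathbb E\|f-\theta\|^2\le2t_i/n\le2t_i^2/m$. With a further error $\delta$, it identifies $\theta$ among any points of $Q_i$ at mutual distances greater than $2t_i\sqrt{2/(\delta m)}$. By scaling from $Q_0$, we can choose $\Omega(m^{r/2})$ such points. Leaves where either stage fails receive an arbitrary label.

The number of labels is $\Omega\bigl(\sum_{\sqrt h\le i\le h}(h/i)^{r/2}\bigr)$. This is $\Omega(h)$ for $r=1$ and $\Omega(h\log h)$ for $r=2$. ■

In the main reduction, an assignment is spread over several mutually exclusive decisions, so that none needs too many alternatives. An error-correcting code keeps the gap constant. Codes play a similar role in [Karthik *et al.*, 2019].

**Proof of Theorem 1(b).** Take a 3-SAT formula with at most $n$ variables and at most $n$ clauses, with $n$ large. Put

$$b=\begin{cases}\lfloor(\log n)/100\rfloor&\text{if }\nu(h)\ge h^{3/2},\\ \lfloor(\log\log n)/100\rfloor&\text{if }\nu(h)=h\log h.\end{cases}$$

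Divide the variables, padded if necessary, into $h=\lceil n/b\rceil$ blocks of size $b$. Encode the assignments of a block by binary words of length $8b$ at mutual Hamming distances greater than $2b$. A ball of radius $2b$ has at most $2^{7b}$ elements, so such a code can be built greedily in time $2^{O(b)}$. *Decode* any word to a nearest codeword, with a fixed rule for ties.

An *objection* consists of a clause and three words $y_1,y_2,y_3$ of length $8b$ with the following property: decoded as an assignment of the block of the $t$-th literal, $y_t$ makes that literal false. There are at most $n2^{24b}$ objections. For either choice of $b$, this number is $o(\nu(h))$. Proposition 4, with $\delta=1/50$, therefore gives a measuring tree labelled by objections. Surplus labels are replaced by an arbitrary objection.

The decision tree has three stages.

1. A precise node selects a position $i\in\{1,\dots,8b\}$ uniformly.
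2. The agent chooses one bit for each of the $h$ blocks.
3. The measuring tree produces an objection.

The utility is 1 if, for some $t$, the bit chosen for the block of the $t$-th literal differs from the $i$-th bit of $y_t$. Otherwise it is 0. The size $N$ of the tree and its construction time are $2^{O(n/b)}$.

A strategy amounts to a word of length $8b$ for each block. Its *score* against an objection is the fraction of positions that give utility 1. Under any $\theta$, its expected utility is an average of its scores.

Suppose that these words encode a satisfying assignment. In every objection, some literal is true under this assignment. The corresponding $y_t$ decodes to a codeword other than the agent's, so it differs from the agent's word in more than $b$ positions. All scores exceed $1/8$, and so does the value of the strategy.

Conversely, suppose that the agent's words decode to an assignment that falsifies a clause. This clause, with the agent's own words for its three literals, is an objection with score 0. Some $\theta$ produces it with probability at least $49/50$. The value of the strategy is then at most $1/50$.

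Since $1/8-1/10>1/50$, every $\frac1{10}$-optimal strategy decodes to a satisfying assignment if one exists. A polynomial-time algorithm would thus solve 3-SAT in time $2^{O(n/b)}=2^{o(n)}$. When $b=\Theta(\log n)$, an algorithm running in time $N^{o(\log\log N)}$ would do the same. ■

**Adding Separable Ambiguity.** A *private coin* is a binary chance node whose probability ranges over its own interval, independently of everything else. Trees with only such ambiguity are separable and can be rolled back. Combined with shared urns, private coins can make the problem much harder than in Theorem 1(c).

**Proposition 5** *Allow private coins, and assume that chance nodes have bounded outdegree and decision nodes have depth at most $D$. For fixed $\varepsilon$, an $\varepsilon$-optimal strategy can be found in time $(D+2)^{O(\nu(\log N))}\mathrm{poly}(N)$. For the families of Theorem 1(b), ETH excludes time $2^{o(\nu(\log N))}$ for $\varepsilon=1/10$, even if $D=O(\log N)$.*

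**Proof.** Proposition 1 holds for every fixed choice of the private probabilities, so we may restrict $\theta$ to $\Theta'$. To a strategy in a subtree, associate its vector of minimum expected utilities, indexed by $\Theta'$. At each chance node, this vector is a 1-Lipschitz function, in the sup norm, of the vectors at the children. Roll back the tree, keeping one strategy in each cell of a grid of side $\varepsilon/(D+1)$. Only nodes of depth at most $D$ have more than one strategy, so the total pruning error is at most $\varepsilon$. This gives the upper bound.

For the lower bound, take a 3-SAT formula with at most $n$ variables and clauses. Build a measuring tree labelled by its literals, with $\delta=1/50$ and $\nu(h)=\Theta(n)$. The root of the decision tree is a fair coin.

- On one side, a balanced tree of private coins with intervals $[0,1]$ selects a variable. The agent names the literal of this variable that she declares false.
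- On the other side, such a tree selects a clause, and the agent names one of its literals.

The measuring tree follows. The utility is 0 if it produces the literal just named, and 1 otherwise.

If every literal named for a clause is true, the two sides lose on disjoint sets of labels, so the value is at least $1/2$. If some literal is named on both sides, the private coins and $\theta$ can be chosen to make the value at most $\delta$. A $\frac1{10}$-optimal strategy therefore decides satisfiability. Since $\log N=O(h)=o(n)$ and $\nu(\log N)=O(n)$, the claim follows. ■

## 6 Conclusion

When all ambiguity comes from a fixed family of urns, the approximability of resolute choice is governed by the number of priors that a tree of size $N$ can distinguish. If this number is $O(\log N)$, there is an additive polynomial-time approximation scheme. Otherwise there is none under ETH, although almost polynomial time always suffices. The critical case rests on a pruning rule whose cost for $K$ priors is singly exponential in $K$ and linear in the size of the tree.

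The constants in this rule are large, and we make no claim about its practical speed. Two cases also remain open. For a single urn of dimension two that may be monochrome, we have excluded polynomial time under ETH but have not determined the exact order of growth. With private coins and $\nu(h)=h$, we do not know whether a polynomial-time approximation scheme exists.

## References

[Aissi *et al.*, 2007] H. Aissi, C. Bazgan, and D. Vanderpooten. Approximation of min-max and min-max regret versions of some combinatorial optimization problems. *European Journal of Operational Research*, 179, 2007.

[Batson *et al.*, 2012] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

[Blackwell, 1956] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

[Clarke and Barron, 1990] B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36, 1990.

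[Ellsberg, 1961] D. Ellsberg. Risk, ambiguity, and the Savage axioms. *Quarterly Journal of Economics*, 75, 1961.

[Epstein and Schneider, 2003] L. Epstein and M. Schneider. Recursive multiple-priors. *Journal of Economic Theory*, 113, 2003.

[Fargier *et al.*, 2011] H. Fargier, G. Jeantet, and O. Spanjaard. Resolute choice in sequential decision problems with multiple priors. In *IJCAI*, 2011.

[Gilboa and Schmeidler, 1989] I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. *Journal of Mathematical Economics*, 18, 1989.

[Huntley and Troffaes, 2012] N. Huntley and M. Troffaes. Normal form backward induction for decision trees with coherent lower previsions. *Annals of Operations Research*, 195, 2012.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

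[Jansen and Porkolab, 2001] K. Jansen and L. Porkolab. Improved approximation schemes for scheduling unrelated parallel machines. *Mathematics of Operations Research*, 26, 2001.

[Karthik *et al.*, 2019] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66, 2019.

[Kellerer *et al.*, 2003] H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *Journal of Computer and System Sciences*, 66, 2003.

[Kikuti *et al.*, 2011] D. Kikuti, F. G. Cozman, and R. S. Filho. Sequential decision making with partially ordered preferences. *Artificial Intelligence*, 175, 2011.

[Koller *et al.*, 1994] D. Koller, N. Megiddo, and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. In *STOC*, 1994.

[McClennen, 1990] E. F. McClennen. *Rationality and Dynamic Choice*. Cambridge University Press, 1990.

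[Papadimitriou and Yannakakis, 2000] C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[Raghavan, 1988] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37, 1988.

[Rissanen, 1996] J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 42, 1996.
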